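\documentclass[sigconf,nonacm]{acmart}

\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{remark}{Remark}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oQ}{\overline{\mathcal{Q}}}
\newcommand{\oD}{\overline{\mathcal{D}}}
\newcommand{\oq}{\overline{\mathbf{q}}}
\setcopyright{none}

\begin{document}

\title{$(\ell,\delta)$-Diversity: Composition via a Column Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the composition theorem of Rameshwar and Tandon, which says that linking $t$ datasets released by their $(\ell,\delta)$-diversity mechanism leaves a dataset that is $(\ell,t\delta)$-diverse. The mechanism, the sample size, and the conclusion are unchanged. We mark $\ell$ likely cells in each row of the array of class--attribute probabilities and count the marks by columns. One union bound then finishes the proof, with no auxiliary lemma and no separate analysis of a single dataset. Next, we show that the column count determines exactly how many classes a given distribution of sensitive attributes can support, and that the failure probability $t\delta$ is attained to first order. We also give a brief derivation of the worst-case loss of ordinary $\ell$-diversity, which needs no divisibility assumption.
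\end{abstract}

\maketitle

\section{Introduction}
Hospitals and other holders of personal records often release entire tables, after removing names and merging \emph{quasi-identifiers}, such as age and postal code, into \emph{equivalence classes}. Such a release is $k$-anonymous \cite{sweeney} if each class holds at least $k$ records, and $\ell$-diverse \cite{l-div} if each class shows at least $\ell$ values of the \emph{sensitive attribute}, such as the diagnosis. Neither property protects a patient who appears in several releases, since an adversary can find the patient's class in each and keep only the diagnoses common to all of them. Ganta, Kasiviswanathan, and Smith \cite{ganta} showed that this intersection attack succeeds on census data. For successive releases by one publisher, Xiao and Tao \cite{m-inv} counter it by keeping the set of sensitive values in a user's class fixed over time.

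Rameshwar and Tandon \cite{rt} obtained a guarantee for separate publishers whose records come from a known distribution. Their notion of $(\ell,\delta)$-diversity, like the probabilistic anonymity of Lodha and Thomas \cite{prob-anon}, tolerates failure with a small probability $\delta$. In their mechanism, a central anonymizer announces a partition into classes and a sample size. Their main result \cite[Thm.~4.5]{rt} is that the linkage of $t$ such releases is $(\ell,t\delta)$-diverse.

The only earlier proof we know is the original one, which has three stages. First, a lemma bounds the number of classes by two separate class-by-class computations, the second of which selects an extremal attribute from each class \cite[Lem.~4.3]{rt}. Two nested union bounds then handle a single dataset \cite[Thm.~4.4]{rt}. Finally, since the \emph{statement} for one dataset does not compose, its proof is reopened and combined with a third union bound.

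In this work, we prove the theorem in one stage. Regard classes as the rows of an array and sensitive values as its columns, and mark $\ell$ cells of probability at least $p$ in each row. The number of marks in a column is limited both by the height of the column and by its total probability; see Table~\ref{tab:marks}. This one observation replaces both computations in the lemma. A single union bound then shows that, with high probability, every dataset has a record in every marked cell. The guarantee for one dataset becomes the case $t=1$.

We mention that the proof in \cite{rt} is already elementary, and that our gain is one of economy and involves no new probabilistic tool. We keep from \cite{rt} the idea of fixing $\ell$ likely values in each class, as well as the usual coupon-collector estimate for missing one of them. The column count is the easy half of the Gale--Ryser criterion \cite{gale,ryser} for equal row sums, and is a relative of the eligibility condition in \cite{anatomy}. We do not invoke any of these results: all our proofs are self-contained.

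In what follows, Section~\ref{sec:prelim} fixes the model; Section~\ref{sec:worst} treats the worst case; Section~\ref{sec:main} proves the composition theorem and then shows that its two steps are tight; Section~\ref{sec:numerics} works through an example; and Section~\ref{sec:conclusion} concludes. The proof of the main result, Theorem~\ref{thm:main}, uses only definitions.

\begin{table}
\centering
\begin{tabular}{||c|ccccc||}
\hline
Sensitive value & $1$ & $2$ & $3$ & $4$ & $5$\\
\hline\hline
Class 1 & $.15^*$ & $.05^*$ & $0$ & $.05^*$ & $0$\\
Class 2 & $.15^*$ & $.05^*$ & $0$ & $.05^*$ & $0$\\
Class 3 & $.15^*$ & $0$ & $.05^*$ & $0$ & $.05^*$\\
Class 4 & $.15^*$ & $0$ & $.05^*$ & $0$ & $.05^*$\\
\hline
Column mass & $.6$ & $.1$ & $.1$ & $.1$ & $.1$\\
\hline
\end{tabular}
\caption{Probabilities of cells, with marks ($*$) for $\ell=3$ and $p=0.05$. The marks in column $1$ are limited by its height, and those in the other columns by their mass.}
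\label{tab:marks}
\end{table}

\section{Notation and Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $[n]:=\{1,\ldots,n\}$. The finite sets $\cQ$ and $\cS$ are the alphabets of quasi-identifiers and of sensitive values. Given a distribution $P$ on $\cQ\times\cS$ and a set $\oq\subseteq\cQ$, we put $P(\oq,s):=\sum_{\mathbf{q}\in\oq}P(\mathbf{q},s)$ and $p_s:=P(\cQ,s)$. We label the sensitive values $1,\ldots,|\cS|$ so that $p_1\geq\cdots\geq p_{|\cS|}$.

\subsection{Diversity: Formal Definitions}
A \emph{dataset} $\mathcal{D}$ is a list of records $(\mathbf{q},s)\in\cQ\times\cS$. Given a partition $\oQ$ of $\cQ$ into nonempty classes, the \emph{anonymized dataset} $\oD$ reports only the class $\oq$ and the sensitive value $s$ of each record. We call the pair $(\oq,s)$ a \emph{cell}, and $P(\oq,s)$ its \emph{mass}. A dataset \emph{misses} a cell if none of its records falls in it.

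\begin{definition}[\cite{l-div,rt}]
An anonymized dataset is \emph{$\ell$-diverse} if every class that holds a record shows at least $\ell$ distinct sensitive values.\footnote{Definition 2.1 of \cite{rt} is worded in terms of the largest such $\ell$. The property established in the proofs there is the one stated here.} A random anonymized dataset is \emph{$(\ell,\delta)$-diverse} if it is $\ell$-diverse with probability at least $1-\delta$.
\end{definition}

\subsection{Problem Formulation}
An adversary holds anonymized datasets $\oD_1,\ldots,\oD_t$, each with $N$ records, and knows the quasi-identifier $\mathbf{q}$ of a user who contributed the same record to all of them. Let $n_j(s)$ be the number of records of $\oD_j$ that have value $s$ and lie in the class containing $\mathbf{q}$. The \emph{linkage at $\mathbf{q}$} consists of $\min_j n_j(s)$ records of value $s$, for each $s\in\cS$.

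When all the datasets use the same partition, the linkage at $\mathbf{q}$ depends only on the class of $\mathbf{q}$. These linkages, one for each class, form the \emph{post-linkage dataset} $\oD_{[t]}$. By definition, $\oD_{[t]}$ misses a cell exactly when some $\oD_j$ does.

\section{Worst-Case Loss of $\ell$-Diversity Under Linkage}
\label{sec:worst}
In this section, we recall why ordinary diversity is not enough. For $\ell\in[|\cS|]$ and $N\geq\ell$, let $\ell_{[t]}$ be the least possible number of distinct values in the linkage of $t$ datasets, each $\ell$-diverse, at the quasi-identifier of a common user. The next formula is \cite[Prop.~3.1]{rt}, where it is proved by a cyclic construction when $t$ divides $|\cS|-1$.

\begin{proposition}
For every $t\geq1$, we have
\[
\ell_{[t]}=\max\{1,\ |\cS|-t(|\cS|-\ell)\}.
\]
\end{proposition}
\begin{proof}
Let $s_0$ be the user's value, and let $B_j\subseteq\cS\setminus\{s_0\}$ be the set of values absent from the user's class in $\oD_j$, so that $|B_j|\leq|\cS|-\ell$. The values absent from the linkage form $\bigcup_jB_j$, which has at most $\min\{|\cS|-1,\,t(|\cS|-\ell)\}$ elements. For equality, give each $B_j$ in turn exactly $|\cS|-\ell$ elements of $\cS\setminus\{s_0\}$, taking unused ones while any remain, and let $\oD_j$ have one class, showing the values $\cS\setminus B_j$.
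\end{proof}

\section{Linkage-Robustness via a Column Count}
\label{sec:main}
In this section, the records within each dataset are independent and identically distributed (i.i.d.) according to $P$. Different datasets may depend on one another arbitrarily, and in particular may share any number of users.

\subsection{The Mechanism}
Call a partition $\oQ$ \emph{admissible} for $\ell$ and $p$ if each of its classes $\oq$ has at least $\ell$ values $s$ with $P(\oq,s)\geq p$, and put
\[
m:=\min\left\{|\cQ|,\ \frac{1}{\ell p},\ \frac1p\sum_{s\geq\ell}p_s\right\}.
\]
Algorithm~\ref{alg:mech} is the mechanism of \cite[Alg.~1]{rt}, run by a central anonymizer (CA) that knows $P$. The sample size prescribed there is $\ln(m\ell/\delta)/\ln\frac{1}{1-p}$. Our condition on $N$ says that $N$ is this number rounded up, or any larger integer.

\begin{algorithm}[t]
\caption{The mechanism of Rameshwar and Tandon}
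\label{alg:mech}
\begin{algorithmic}[1]
\Require $\ell\in[|\cS|]$ and $\delta\in(0,1)$.
\State The CA picks $p\in(0,p_\ell]$ and an admissible partition $\oQ$.
\State The CA announces $\oQ$ and an integer $N$ with $\ell m(1-p)^N\leq\delta$.
\State Each owner $j\in[t]$ collects $N$ records, anonymizes them using $\oQ$, and releases the result $\oD_j$.
\end{algorithmic}
\end{algorithm}

\subsection{The Composition Theorem}
The following statement is Theorem 4.5 of \cite{rt}. Its case $t=1$ is Theorem 4.4 there.

\begin{theorem}
\label{thm:main}
Let $\oD_1,\ldots,\oD_t$ be released by Algorithm~\ref{alg:mech}. With probability at least $1-t\delta$, every class shows at least $\ell$ distinct sensitive values in $\oD_{[t]}$. In particular, $\oD_{[t]}$ is $(\ell,t\delta)$-diverse.
\end{theorem}
\begin{proof}
Arrange the cells in an array with $R:=|\oQ|\leq|\cQ|$ rows, one for each class. Before sampling, mark any $\ell$ cells of mass at least $p$ in each row. Column $s$ has $R$ cells and mass $p_s$, so it holds at most $\min\{R,p_s/p\}$ marks. Hence
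\begin{equation}
\label{eq:count}
\ell R\leq\sum_{s}\min\Big\{R,\frac{p_s}{p}\Big\}
\leq\min\Big\{\frac1p,\ (\ell-1)R+\sum_{s\geq\ell}\frac{p_s}{p}\Big\},
\end{equation}
which gives $R\leq m$. A row can show fewer than $\ell$ values after linkage only if one of the $t$ datasets misses one of the $\ell R$ marked cells. By the union bound, this has probability at most
\[
t\ell R(1-p)^N\leq t\ell m(1-p)^N\leq t\delta.\qedhere
\]
\end{proof}

\begin{remark}
Independence enters only through the bound $(1-p)^N$ on the probability that a given dataset misses a given marked cell. By the chain rule, this bound holds for correlated records too, provided that each record, given the earlier ones in its dataset, falls in each marked cell with probability at least $p$.
\end{remark}

\begin{remark}
\label{rem:shared}
As in \cite{rt}, all owners use one partition, and this cannot be dropped. Let $P$ be uniform on $\{(i,i):i\in[4]\}$, with $\ell=2$ and $p=1/4$. Both $\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$ are admissible. A class of the first meets a class of the second in one point, so linking the two releases always reveals a common user's value.
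\end{remark}

\subsection{Tightness of the Two Steps}
We now check that the short argument gives nothing away. Since a column holds a whole number of marks, the first inequality in \eqref{eq:count} can be written as
\begin{equation}
\label{eq:exact}
\ell R\leq\sum_s\min\{R,\lfloor p_s/p\rfloor\}.
\end{equation}
This is the only constraint that the marginal $(p_s)$ places on $R$. The construction below is a form of McNaughton's wrap-around rule \cite{mcnaughton}.

\begin{proposition}
\label{prop:exact}
Fix $(p_s)$, $\ell$, $p$, and $R\in[|\cQ|]$. Some distribution $P$ with marginal $(p_s)$ has an admissible partition into $R$ classes if and only if \eqref{eq:exact} holds.
\end{proposition}
\begin{proof}
Only sufficiency remains to be shown. Form a list in which each $s$ occurs $\min\{R,\lfloor p_s/p\rfloor\}$ times in succession, and deal its first $\ell R$ entries cyclically to $R$ rows. Each row receives $\ell$ entries, and these are distinct because no run is longer than $R$. Give each cell dealt in this way mass $p$. This uses at most $p_s$ in column $s$; add what is left of $p_s$ to the top cell of that column. Finally, split $\cQ$ into any $R$ nonempty classes, one for each row, and spread the mass of each cell evenly over its class.
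\end{proof}

Let $m_\star$ be the largest $R\in[|\cQ|]$ that obeys \eqref{eq:exact}. Then $m_\star\leq m$ by \eqref{eq:count}, and Theorem~\ref{thm:main} holds, with the same proof, when $m_\star$ replaces $m$ in Algorithm~\ref{alg:mech}.

We turn to the union bound. For $\ell\geq2$ and $R\geq1$, let $P$ be uniform on $[R]\times[\ell]$, with singleton classes and $p=1/(\ell R)$, so that $m=R$. Take any $N$ for which $\delta:=\ell R(1-p)^N<1$. Let the $t$ datasets share one record, and let this record and the other $t(N-1)$ records be i.i.d.

\begin{proposition}
In this setting, $\oD_{[t]}$ fails to be $\ell$-diverse with probability at least $t\delta(1-2t\delta)$.
\end{proposition}
\begin{proof}
Let $Z$ count the pairs $(j,c)$ such that $\oD_j$ misses the cell $c$, so that $\mathbb{E}[Z]=t\delta$. Two distinct pairs $(j,c)$ and $(j',c')$ are both counted with probability
\[
\begin{cases}
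(1-2p)^N,&\text{if $j=j'$},\\
(1-p)^{2N-1},&\text{if $c=c'$},\\
(1-2p)(1-p)^{2N-2},&\text{otherwise}.
\end{cases}
\]
As $1-2p\leq(1-p)^2$ and $p\leq1/2$, each of these is at most $2(1-p)^{2N}$. Thus $\mathbb{E}[Z(Z-1)]\leq2(t\delta)^2$. The quantity $Z-Z(Z-1)$ equals $1$ when $Z=1$ and is at most $0$ otherwise, so $\Pr[Z=1]\geq t\delta-2(t\delta)^2$. When $Z=1$, one class of $\oD_{[t]}$ shows exactly $\ell-1\geq1$ values.
\end{proof}

For fixed $t$, letting $N\to\infty$ shows that $t\delta$ in Theorem~\ref{thm:main} cannot be replaced by $\gamma t\delta$ for any constant $\gamma<1$.

\section{A Numerical Example}
\label{sec:numerics}
Consider the marginal $(0.6,0.1,0.1,0.1,0.1)$ of Table~\ref{tab:marks}, with $\ell=3$, $p=0.05$, and $|\cQ|\geq6$. Here $m=\min\{|\cQ|,20/3,6\}=6$, whereas \eqref{eq:exact} forces $3R\leq R+8$. The table attains this bound, so $m_\star=4$. For $\delta=0.01$, using $m_\star$ lowers the required sample size from $147$ to $139$. The saving is small because the sample size depends only logarithmically on $m$.

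\section{Conclusions}
\label{sec:conclusion}
In this paper, we derived the composition theorem for $(\ell,\delta)$-diversity from one count of marked cells and one union bound, and showed that the count is exact and the bound is tight to first order. The argument rests on all owners sharing the same marked cells. In view of Remark~\ref{rem:shared}, it would be useful to determine how little coordination between the owners' partitions suffices for a comparable guarantee.

\end{document}
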